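# When Can Sortition Be Fair, Strategyproof, and Transparent?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Citizens' assemblies are chosen by *sortition*, a lottery over volunteers that is constrained by quotas on self-reported features. Quotas favor groups that are scarce among the volunteers, so lying pays. Past work, including the *Goldilocks* algorithm of Baharav and Flanigan, bounds the gain from lying, but at best by an amount comparable to a volunteer's entire chance of selection. It leaves open whether the incentive can be removed, and which unverifiable features can safely be given quotas.

We answer both questions, up to degenerate cases, for a fixed set of volunteer types, a large enough panel, and a pool that is a large enough multiple of the panel. Call quotas *safe* if they can be met on average by probabilities that treat each type of volunteer at least as well as every type it can imitate. If quotas are unsafe, then on independently drawn pools every equilibrium of every mechanism misses them with constant probability. Conversely, we give an algorithm under which no lie ever wins the liar a seat, whatever the outcome of the lottery. If the quotas are safe with a margin and the pool has no divisibility obstruction, it meets them *exactly*, except with exponentially small probability. It then also comes arbitrarily close to the best *Goldilocks* value that incentives allow, and it can be run as a transparent uniform lottery.

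## 1 Introduction

A *citizens' assembly* asks ordinary people, chosen by lot, to deliberate on a question of policy. Its members are usually found in two stages:

1. Invitations go to a random sample of the population. Those who accept form a *pool* of $n$ volunteers, in which some groups are badly underrepresented.
2. The volunteers report their features. A *selection algorithm* then draws a *panel* of $k$ of them, subject to *quotas* on these features.

The literature judges selection algorithms by three ideals. ***Fairness*** asks that nobody's chance be too small [Flanigan et al., 2021a]. ***Transparency*** asks that the public can see those chances [Flanigan et al., 2021b]. ***Manipulation Robustness*** asks that little be gained by misreporting [Flanigan et al., 2024]. Baharav and Flanigan [2024] pursue all three with *Goldilocks*, an objective that controls the largest and smallest selection probabilities together.

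The best known bounds on the gain from lying have order $k/n$. This is also the average selection probability, so these bounds allow a lie to double or triple a volunteer's chance. If volunteers respond to that incentive, a quota can hold on paper and have no effect on the true composition of the panel (Example 1). Baharav and Flanigan report that real misreports concentrate on features that are hard to check, and they close by asking which features are safer to protect in a given instance. This suggests three questions.

***Question 1:*** Which quotas can be enforced on *true* features when volunteers lie whenever it helps them?

***Question 2:*** Can those quotas be met exactly, and as fairly as possible, with *no* incentive to lie?

***Question 3:*** Does the answer survive when the lottery is made transparent?

### 1.1 Approach and Contributions

**A model of who can claim what (Section 2).** Each volunteer has a type, and a preorder records which types can pass as which. This covers uncheckable features, features that can be proved but not disproved, and pools in which only some people are willing to lie.

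**Which quotas are safe (Section 3).** We identify a polyhedral cone of *safe* quotas. On independently drawn pools, quotas outside it fail with constant probability in every equilibrium of every mechanism (Theorem 1). The same argument gives a benchmark $\mathrm{OPT}$ for the *Goldilocks* value.

**Strategyproofness with exact quotas (Section 4).** Our main result is a converse. Fix the type space, and let $k$ and $n/k$ exceed suitable constants. Our algorithm CrossDraft is strategyproof for every outcome of its random choices. Suppose that the quotas lie inside the cone with a fixed margin, and that the common types generate the lattice of feature counts. Then CrossDraft meets all quotas exactly with probability $1-e^{-\Omega(k)}$, and its *Goldilocks* value is at most $\mathrm{OPT}+\varepsilon$ (Theorem 2).

Under the same assumptions, a variant that is strategyproof in expectation fails with probability $e^{-\Omega(n)}$. It lets $c$ colluders raise a member's probability by only $O(ck/n^2)$ (Theorem 3). Both rates are optimal (Theorem 4).

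The difficulty is that exact quotas depend on every panelist's features, while a panelist's uncheckable claims must not earn her a seat. We draft two half-panels and let each half repair the *other's* error. Each repair is a steered random walk that stops when the error is exactly zero.

**Transparency (Section 5).** CrossDraft can be run as a uniform lottery over $O((n/k)\log n)$ listed panels. It remains exactly strategyproof even if the seeds that generate the list are public (Theorem 5).

### 1.2 Related Work

The closest results are those of Flanigan et al. [2024], Baharav and Flanigan [2024], and de Azevedo and Gölz [2026]. They treat every feature as misreportable and bound the gain from leaving the truthful profile. We use whatever limits on lying exist, and determine when these suffice to make the gain zero.

Several ingredients come from elsewhere. Our preorder is the nested range condition of Green and Laffont [1986], and Theorem 1 is a revelation-principle argument. Reaching a group through correlated attributes is familiar from color-blind admissions [Chan and Eyster, 2003]. The flag in Section 2 is in the spirit of the password mechanism of Severinov and Deneckere [2006]. Letting one group's reports decide another's fate is standard in impartial selection [Alon et al., 2011]. Do et al. [2021] recruit committees using type-dependent acceptance probabilities, and our steering resembles Efron's [1971] biased coin.

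Large-market mechanisms are often only approximately incentive compatible [Azevedo and Budish, 2019; Echenique et al., 2026]. Hashimoto [2018] obtains exact ex post incentive compatibility under supply constraints, which can be respected by leaving goods unallocated. Our constraints are equalities, so no such slack exists. The cross-repair that handles them is our main technical contribution.

## 2 Model

**Types and reports.** Let $F$ be the set of features and $FV$ the set of feature-value pairs. We write a feature vector as its indicator in $\{0,1\}^{FV}$. Each agent $i\in[n]$ has a *type* $\tau_i$ in a finite set $T$, and type $\tau$ has feature vector $w_\tau$. A reflexive, transitive relation $\succeq$ specifies the possible lies: type $\tau$ can report $\sigma$ exactly when $\tau\succeq\sigma$. Two cases are central.

- *Public labels.* A type is a feature vector together with a label that records everything checkable, such as age and district. Here $\tau\succeq\sigma$ exactly when the labels agree.
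- *Flags.* Nothing is checkable, but only some agents will lie. An honest type $(w,0)$ can report only itself, while a manipulator $(w,1)$ can report anything. The second coordinate can be elicited by a question whose true answer is known to be "no".

**The selection task.** Let $\Lambda$ be the lattice generated by the vectors $w_\tau$, and let $L$ be its real span. Write $w(K)=\sum_{i\in K}w_{\tau_i}$. The linear function $\operatorname{size}(z)=\frac1{|F|}\sum_{(f,v)}z_{f,v}$ satisfies $\operatorname{size}(w(K))=|K|$. All norms are Euclidean.

Quotas are a nonnegative vector $q\in\Lambda$ of size $k$, and a panel $K$ is *valid* if $w(K)=q$. Interval quotas can be handled by fixing a target within the intervals. We summarize an instance by $(\mu,\theta)$, where $\mu$ is the distribution of types in the pool and $\theta=q/k$.

A selection algorithm maps the quotas and the reports to a random set of exactly $k$ agents. It *fails* if this set is not valid. Agent $i$'s selection probability is $\pi_i$.

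### 2.1 Ideals: *Strategyproofness*, *Fairness*, and *Transparency*

*Strategyproofness.* An algorithm is *strategyproof* if no agent can raise her selection probability by a permitted lie, whatever the others report. It is *universally strategyproof* if this remains true after all its random choices are fixed.

For coalitions we use the measures of Baharav and Flanigan, each taken in the worst case over permitted misreports by $c$ agents:

- $\mathsf{manip}_{int}$ is the increase in a member's probability.
- $\mathsf{manip}_{ext}$ is the decrease in a nonmember's probability.
- $\mathsf{manip}_{comp}$ is the increase in the expected number of seats held by agents who truly have a given feature-value.
- $\textsf{manip-fairness}$ is the smallest probability after the misreport.

*Fairness.* Let $G(\rho)=\max(\rho)+1/\min(\rho)$. The *Goldilocks* value of $\pi$ is $G(n\pi/k)$, and smaller is better.

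*Transparency.* An *$m$-uniform lottery* publishes a list of $m$ panels and draws one uniformly.

## 3 *Existence* of "Good" Solutions

### 3.1 Intuition: Quotas Can Unravel

**Example 1 (unraveling).** One uncheckable binary feature has quotas of $k/2$ on each value, and a quarter of the pool has value 1. *Goldilocks* draws $k/2$ agents uniformly from each reported group. Claiming value 1 therefore nearly triples an agent's chance. Switching pays until half the pool claims value 1. At that point the lottery is uniform, and on average only a quarter of the panel truly has value 1.

**Example 2 (a safe quota).** Suppose that addresses in Example 1 are checkable. A quarter of the pool lives in the east, where 70% have value 1. The rest live in the west, where 10% do. Giving two thirds of the seats to random easterners and the rest to random westerners meets the quota on average.

Example 2 is not yet a solution. Its panel typically misses the quota by order $\sqrt k$ seats. Also, the figure of two thirds must be computed from the reports, and an easterner can raise it by hiding value 1. Section 4 overcomes both problems.

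### 3.2 Formal Bounds on the Existence of Good Solutions

Call $\rho\in\mathbb R^T_{\ge0}$ *monotone* if $\rho_\tau\ge\rho_\sigma$ whenever $\tau\succeq\sigma$. Let $\mathcal C$ be the cone of monotone vectors, and put
$$A_\mu\rho=\sum_{\tau\in T}\mu_\tau\rho_\tau w_\tau .$$
If each type $\tau$ is selected with probability $\rho_\tau k/n$, then $\mathbb E\,w(K)=kA_\mu\rho$.

**Definition.** For $\delta>0$, the pair $(\mu,\theta)$ is

- *safe* if $\theta\in A_\mu\mathcal C$;
- *$\delta$-safe* if for every $v\in L$ with $|v|\le\delta$, some $\rho\in\mathcal C$ with $\max(\rho)\le1/\delta$ has $A_\mu\rho=\theta+v$;
- *$\delta$-good* if it is $\delta$-safe and $\{w_\tau:\mu_\tau\ge\delta\}$ generates $\Lambda$.

We set $\mathrm{OPT}(\mu,\theta)=\inf\{G(\rho):\rho\in\mathcal C,\ A_\mu\rho=\theta\}$.

A pair is $\delta$-safe for some $\delta$ exactly when $\theta$ is interior to $A_\mu\mathcal C$ in $L$. With public labels, safety means that **$\theta$ lies in the convex hull of the labels' mean feature vectors**. The lattice condition excludes divisibility obstructions. It allows some types to be rare or absent.

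**Observation 1.** *For each $\delta$ there is $\eta>0$ such that, if $(\mu,\theta)$ is $\delta$-good and $\mu'$ is a distribution with $|\mu'-\mu|\le2\eta$, then $(\mu',\theta)$ is $\delta/2$-good.*

*Proof.* The compact convex set $\{A_\mu\rho:\rho\in\mathcal C,\ \max(\rho)\le1/\delta\}$ contains the ball of radius $\delta$ about $\theta$. Replacing $\mu$ by $\mu'$ changes its support function by $O(\eta/\delta)$ on unit vectors. For small $\eta$ it therefore still contains the ball of radius $\delta/2$. The lattice condition persists if $2\eta\le\delta/2$. ∎

A *mechanism* gives each type a set $\mathcal M_\tau$ of messages, with $\mathcal M_\tau\supseteq\mathcal M_\sigma$ whenever $\tau\succeq\sigma$. It maps the messages to a random set of $k$ agents. It may depend on $\mu$, and it need not ask for the truth.

**Theorem 1 (Lower Bound).** *Let types be drawn independently from $\mu$, and let agents maximize their selection probabilities. Fix any Bayes–Nash equilibrium of any mechanism, and let $\phi$ be the probability that the panel is invalid on true features.*

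*(a) We have $\phi\ge\operatorname{dist}(\theta,A_\mu\mathcal C)/\sqrt{2|F|}$. For an unsafe pair this is positive and independent of $n$ and $k$.*

*(b) For $\mu_\tau>0$, let $\rho_\tau=\frac1k\sum_i\Pr[i\in K\mid\tau_i=\tau]$. If $(\mu,\theta)$ is $\delta$-safe and $x=\phi\sqrt{2|F|}$, then*
$$\mathrm{OPT}(\mu,\theta)\le(1+x/\delta)\,G(\rho)+x/\delta^2 .$$

*Proof.* If $\tau\succeq\sigma$, an agent of type $\tau$ can play her strategy for type $\sigma$. By independence she then obtains the probability she would have had as type $\sigma$. So $\rho$ is monotone on the support of $\mu$. Give each remaining type $\tau$ the largest value of a supported type $\sigma\preceq\tau$, or $\min(\rho)$ if there is none. This puts $\rho$ in $\mathcal C$ without changing its maximum or minimum.

We have $\mathbb E\,w(K)=kA_\mu\rho$, and always $|w(K)/k-\theta|\le\sqrt{2|F|}$. Hence $e=A_\mu\rho-\theta$ satisfies $|e|\le\phi\sqrt{2|F|}$. The cone $A_\mu\mathcal C$ is polyhedral and therefore closed, so (a) follows.

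Part (b) is immediate if $e=0$. Otherwise choose $\rho'\in\mathcal C$ with $\max(\rho')\le1/\delta$ and $A_\mu\rho'=\theta-\delta e/|e|$. The monotone vector $(\delta\rho+|e|\rho')/(\delta+|e|)$ is mapped to $\theta$. Its maximum is at most $\max(\rho)+x/\delta^2$, and its minimum is at least $\min(\rho)/(1+x/\delta)$. ∎

## 4 CrossDraft: *Strategyproofness* and *Fairness*

From now on, fix the type space and $\delta,\varepsilon\in(0,1)$. All constants, including those in asymptotic notation, depend only on these.

**Theorem 2 (Upper Bound).** *There are constants $k_0,C$ and an algorithm* CrossDraft *with the following properties whenever $k\ge k_0$ and $n\ge Ck$.*

*(a) It is universally strategyproof. On every input it selects exactly $k$ agents, and $\pi_i\in\Theta(k/n)$ for all $i$.*

*(b) On every $\delta$-good instance it fails with probability $e^{-\Omega(k)}$, and its Goldilocks value is at most $\mathrm{OPT}(\mu,\theta)+\varepsilon$.*

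We need two lemmas. The first provides nearly optimal probabilities that vary smoothly with the pool and can be tilted in any direction. Let $\mathcal D$ be the compact set of $\delta/2$-safe pairs with $\operatorname{size}(\theta)=1$.

**Lemma 1.** *There are a constant $\beta\in(0,1/2]$, vectors $\rho(\mu,\theta)\in\mathbb R^T$, and linear maps $B(\mu,\theta):L\to\mathbb R^T$, both smooth on a neighborhood of $\mathcal D$, such that on $\mathcal D$:*

1. *$A_\mu B$ is the identity, $B\theta=\rho$, and $G(\rho)\le\mathrm{OPT}(\mu,\theta)+\varepsilon/2$;*
2. *for every $v\in L$ with $|v|\le1$, the vector $B(\theta+\beta v)$ is monotone and has entries in $[\beta,1/\beta]$.*

*Proof.* Let $V$ be the space of vectors that agree on types able to imitate each other. Write $\tau\succ\sigma$ if $\tau\succeq\sigma$ but not conversely. Let $\mathcal C^\circ$ consist of the positive vectors in $V$ with $\rho_\tau>\rho_\sigma$ whenever $\tau\succ\sigma$. It is open in $V$, and it contains the vector $\rho^0_\tau=|\{\sigma:\sigma\preceq\tau\}|$.

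Let $U\subseteq\mathbb R^T\times L$ be the set of pairs with $A_\mu V=L$ and $\theta\in A_\mu\mathcal C^\circ$. The Moore–Penrose right inverse $B^0$ of $A_\mu|_V$ is smooth wherever that map is onto, so $U$ is open. Also $\mathcal D\subseteq U$. Indeed, for small $s>0$ we can solve $A_\mu\rho=\theta-sA_\mu\rho^0$ in $\mathcal C$ and then add $s\rho^0$.

Let $g_1,\dots,g_N$ be the linear functions $\rho_\tau-a$, $b-\rho_\tau$, and $\rho_\tau-\rho_\sigma$ for $\tau\succ\sigma$. For $(\mu,\theta)\in U$, minimize
$$b+\frac1a-\frac{\varepsilon}{2N}\sum_{l=1}^N\log g_l$$
over $(\rho,a,b)$ with $\rho\in V$, $A_\mu\rho=\theta$, $a>0$, and all $g_l>0$.

Each $g_l$ is at most $b$, so the sublevel sets are compact. The Hessian is positive definite and the equality constraints have full rank. Thus the minimizer is unique, and the implicit function theorem, applied to the Lagrange conditions, shows that it is smooth in $(\mu,\theta)$. This defines $\rho(\mu,\theta)$.

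Write $f=b+1/a$ and let $z$ be the minimizer. Let $z'$ satisfy the same constraints, with $g_l=0$ now allowed. Convexity and stationarity give
$$f(z')-f(z)\ \ge\ \nabla f(z)\cdot(z'-z)\ =\ \frac{\varepsilon}{2N}\sum_l\frac{g_l(z')-g_l(z)}{g_l(z)}\ \ge\ -\frac\varepsilon2 .$$
Hence $G(\rho)\le f(z)\le\mathrm{OPT}+\varepsilon/2$.

Setting $Bv=B^0v+\operatorname{size}(v)(\rho-B^0\theta)$ gives the rest of property 1. Property 2 holds for small $\beta$, because $\rho\in\mathcal C^\circ$, $B$ maps into $V$, and $\mathcal D$ is compact. ∎

The second lemma says that a steered walk soon hits zero exactly. It is a drift argument of the kind developed by Hajek [1982].

**Lemma 2.** *Let $\Gamma=-\Gamma$ be a finite generating set of $\Lambda$, and let $0<\gamma\le1\le b$. Let $r_0,\dots,r_J$ be an adapted process in $\Lambda$ with steps of norm at most $b$, and let $H$ be its first visit to $0$. Suppose that before time $H$, conditionally on the past,*

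- *each element of $\Gamma$ is the next step with probability at least $\gamma$, and*
- *the expected inner product of the next step with $r_j/|r_j|$ is at most $-\gamma$.*

*Then, conditionally on the past at time $0$, we have $\Pr[H>j]\le C'e^{a|r_0|-a'j}$ for $j\le J$. The positive constants $a,a',C'$ depend only on $\Gamma,\gamma,b$.*

*Proof.* Put $R=b^2/\gamma$ and $a=\gamma/(4b^2)$. Consider a step $X$ from $r\neq0$. Since
$$|r+X|\le|r|+\langle X,r/|r|\rangle+|X|^2/(2|r|),$$
the norm falls by at least $\gamma/2$ in expectation when $|r|\ge R$. In that case, $e^x\le1+x+x^2$ for $|x|\le1$ gives
$$\mathbb E\,e^{a|r+X|}\le(1-a\gamma/4)\,e^{a|r|}.$$

Let $d(r)$ be the least number of elements of $\Gamma$ that sum to $r$, and let $\psi(r)=(\gamma/2)^{d(r)}$. With probability at least $\gamma$ the step lowers $d$, so $\mathbb E\,\psi(r+X)\ge2\psi(r)$. Choose $Q$ with $Q\psi(r)\ge2e^{a(R+b)}$ at the finitely many lattice points with $|r|<R$. Define
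$$\Phi(r)=e^{a|r|}+Q(1-\psi(r)).$$

The second term never increases in expectation. When $|r|<R$, it falls by at least $2e^{a(R+b)}$ in expectation, while the first term rises by at most $e^{a(R+b)}$. So at every $r\ne0$, the expected decrease of $\Phi$ is at least $(a\gamma/4)e^{a|r|}$.

Since $1\le\Phi(r)\le(1+Q)e^{a|r|}$, it follows that $\mathbb E\,\Phi(r+X)\le e^{-a'}\Phi(r)$ for a constant $a'>0$. By induction,
$$\Pr[H>j]\le\mathbb E[\Phi(r_j)\mathbf 1_{H>j}]\le e^{-a'j}\Phi(r_0).\qquad∎$$

**The algorithm.** Let $\lambda=\lceil2/\beta\rceil\ge4$, $k_1=\lfloor k/2\rfloor$, and $k_2=k-k_1$. Before reading any report, split $q=q_1+q_2$ with
$$q_h\in\Lambda,\qquad\operatorname{size}(q_h)=k_h,\qquad q_h=k_h\theta+O(1).$$
This is possible because the lattice points of size $k_1$ form a translate of a lattice that spans the size-zero subspace of $L$.

> **CrossDraft**
>
> 1. **Shuffle.** Order the pool uniformly at random. The first $k$ positions are the *pilot*, the next $\lambda k$ are *queue 1*, and the next $\lambda k$ are *queue 2*. The rest are *unused*. Give each queue position independent uniform coins $\xi,\zeta\in[0,1)$.
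> 2. **Estimate.** Let $\hat\mu$ be the distribution of the pilot's reports. If $(\hat\mu,\theta)\notin\mathcal D$, seat the first $k_h$ agents of each queue $h$ and stop. Otherwise put $\hat B=B(\hat\mu,\theta)$ and $p(v)=\hat B(\theta+\beta v)/\lambda$.
> 3. **Draft.** An agent reporting $\tau$ *qualifies* if $\xi<p(0)_\tau$. The *draft* $D_h$ consists of the first $k_h$ qualifying agents of queue $h$, or all of them if there are fewer.
> 4. **Repair.** For each queue $h$, start from the other draft's error $r=q_{3-h}-w(D_{3-h})$. Go through queue $h$ in order. For an agent reporting $\tau$, use the first rule that applies:
>    - (i) If this queue has filled $k_h$ seats, reject her.
>    - (ii) If all its remaining agents are needed to fill $k_h$ seats, seat her.
>    - (iii) If $r=0$, seat her exactly when she was drafted.
>    - (iv) Otherwise, seat her exactly when $\zeta<p(r/|r|)_\tau$.
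>
>    Then subtract $(\mathbf 1[\text{seated}]-\mathbf 1[\text{drafted}])\,w_\tau$ from $r$.

By Lemma 1, each $p(v)$ with $|v|\le1$ is monotone and has entries in $[\beta/\lambda,1/2]$.

*Proof of Theorem 2.* We proceed in six steps.

**No lie wins a seat.** The decision at each queue position compares a coin with the reported type's entry in a monotone vector. We call this vector the position's *menu*. It is $\mathbf0$, $\mathbf1$, or some $p(v)$.

The menu and the choice of coin are determined by the pilot, the other queue's draft, and the earlier positions of the same queue. None of these depends on the agent's own report. So if a report $\sigma\preceq\tau$ would seat her, the true report $\tau$ does too. Agents outside the queues are never seated. This proves universal strategyproofness.

Rules (i) and (ii) make queue $h$ fill exactly $k_h$ seats. In its first $k_1$ positions neither rule applies and the draft is not yet full, so all menu entries there are at least $\beta/\lambda$. Hence $2k_1\beta/(\lambda n)\le\pi_i\le2\lambda k/n$. This proves (a).

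For (b), we allow a slightly larger class of instances. Choose $\eta\le\delta/4$ as in Observation 1, small enough that $\|A_uB\|\le1/2$ whenever $|u|\le2\eta$ and $B$ is evaluated on $\mathcal D$. We will shrink $\eta$ once more below. Choose $C$ so that, in any pool of at least $Ck-1$ agents, at least half are unused and deleting up to $(2\lambda+1)k$ agents moves the type distribution by at most $\eta$.

Until the last step, assume only that $n\ge Ck-1$ and that $|\mu-\mu^\circ|\le\eta$ for some $\delta$-good pair $(\mu^\circ,\theta)$. We omit $\theta$ from $\rho(\mu,\theta)$ and $B(\mu,\theta)$.

**The drafts are nearly right.** Let $Z_j$ be the vector of type counts in the first $j$ positions of the ordering, minus $j\mu$. For $j\le(2\lambda+1)k$, the process $Z_j/(n-j)$ is a martingale with increments $O(1/n)$.

Let $Y^h_j$ be the sum of the feature vectors of the qualifying agents among the first $j$ of queue $h$. Given the ordering, it has independent bounded increments. Put
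$$\Delta=1+\max_{j\le(2\lambda+1)k}|Z_j|+\max_{h,j}\big|Y^h_j-\mathbb E[Y^h_j\mid\text{ordering}]\big|,$$
omitting the last term if the algorithm stops in Step 2. The maximal Azuma–Hoeffding inequality, applied to each coordinate, gives
$$\Pr[\Delta>x]\le O(1)\,e^{-\Omega(x^2/k)}.\tag{1}$$

Suppose $\Delta\le\eta k$. Then $|\hat\mu-\mu|\le\Delta/k\le\eta$, so the algorithm passes Step 2. The first $j$ agents of either queue have type counts $j\hat\mu+O(\Delta)$. Since $A_{\hat\mu}p(0)=\theta/\lambda$,
$$Y_j^h=j\theta/\lambda+O(\Delta),$$
with a constant that does not depend on $\eta$.

Taking sizes, at least $3k/4-O(\eta k)$ agents qualify by position $(\lambda-1)k$. For small $\eta$ and large $k$, this exceeds $k_2$. So draft $h$ fills at some position $N_h\le(\lambda-1)k$, and
$$N_h=\lambda k_h+O(\Delta),\qquad w(D_h)=q_h+O(\Delta).\tag{2}$$

**Both repairs reach zero.** Fix $h$. Reveal the pilot and the other queue with its coins, and suppose $|\hat\mu-\mu|\le\eta$. Now reveal queue $h$ one position at a time. The conditional distribution $\nu$ of the next type is within $2\eta$ of both $\hat\mu$ and $\mu^\circ$.

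Rule (iv) applies in the first $k_1$ positions until $r$ becomes zero. Writing $e=r/|r|$, the expected change in $r$ is
$$-A_\nu\big(p(e)-p(0)\big)=-\frac\beta\lambda\big(e+A_{\nu-\hat\mu}\hat Be\big).$$
Its inner product with $e$ is at most $-\beta/(2\lambda)$. If $\mu^\circ_\tau\ge\delta$, then each of the steps $\pm w_\tau$ has probability at least $\frac\delta2\cdot\frac\beta\lambda\cdot\frac12$, because the two coins are independent. These steps generate $\Lambda$. So Lemma 2 applies, and its constants are uniform because only finitely many generating sets can arise.

Let $H_h$ be the number of positions processed when $r$ first equals zero. On $\{\Delta\le\eta k\}$, the initial error $r_0$ is $O(\Delta)$ by (2). Use (1) when $|r_0|>a'j/(2a)$, and Lemma 2 otherwise. This gives
$$\Pr[\Delta\le\eta k,\ H_h>j]\le O(1)\,e^{-\Omega(j^2/k)}\qquad(j\le k_1).$$
Let $\mathcal E$ be the event that $\Delta\le\eta k$ and $H_1,H_2\le k_1$. For $k\ge k_0$ we obtain
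$$\Pr[\mathcal E]\ge1-e^{-\Omega(k)},\qquad\mathbb E\,\Delta^2=O(k),\qquad\mathbb E[H_h^2\mathbf 1_{\mathcal E}]=O(k).\tag{3}$$

**On $\mathcal E$, the panel is valid.** Both drafts are full, so each initial error has size zero. At time $H_h$, queue $h$ has therefore seated as many agents as it has drafted. It follows rule (iii) from then through position $N_h$, and rule (i) afterwards. Rule (ii) never applies, since $N_h\le(\lambda-1)k$. Thus $r$ stays zero, and the set $K_h$ seated from queue $h$ satisfies
$$w(K_h)-w(D_h)=q_{3-h}-w(D_{3-h}).$$
Adding the two equations gives $w(K_1)+w(K_2)=q$.

**The menus are right on average.** Let $S$ be the sum of the menus at all queue positions. We claim that
$$\mathbb E\,S=k\rho(\mu)+O(1).\tag{4}$$

On $\mathcal E$, queue $h$ uses $H_h$ menus of the form $p(e)$, then $N_h-H_h$ copies of $p(0)$, then zeros. By (2),
$$S=k\rho(\hat\mu)+B(\hat\mu)\,y\quad\text{for some }y\in L\text{ with }|y|=O(\Delta+H_1+H_2).$$
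Set $y=0$ off $\mathcal E$. Always $|S|=O(k)$, so the complement of $\mathcal E$ contributes $O(1)$ to the expectations below.

We have $\mathbb E\hat\mu=\mu$. By (3), we also have $\mathbb E|\hat\mu-\mu|^2=O(1/k)$ and $\mathbb E|y|^2=O(k)$. On $\mathcal E$, the segment from $(\mu,\theta)$ to $(\hat\mu,\theta)$ lies in $\mathcal D$. Along it, expand $\rho$ to first order with a quadratic remainder, and use that $B$ is Lipschitz. With Cauchy–Schwarz, this gives
$$\mathbb E\,S=k\rho(\mu)+B(\mu)\,\mathbb E y+O(1),\qquad\mathbb E|S-k\rho(\mu)|^2=O(k).\tag{5}$$

It remains to show that $\mathbb Ey=O(1)$. Let $\bar\mu$ be the type distribution of the unused agents. Fix a queue position, and condition on the agents and coins at all other used positions. Its menu is then fixed, and its occupant's type has a distribution within $O(1/n)$ of $\bar\mu$. Summing over positions,
$$\mathbb E\,w(K)=\mathbb E[A_{\bar\mu}S]+O(1).$$
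Since $\mathbb E\bar\mu=\mu$ and $|\bar\mu-\mu|=O(\Delta/n)$, (3) and (5) give
$$\mathbb E[A_{\bar\mu-\mu}S]=\mathbb E\big[A_{\bar\mu-\mu}(S-k\rho(\mu))\big]=O(1).$$
Hence $\mathbb E\,w(K)=A_\mu\mathbb ES+O(1)=q+\mathbb Ey+O(1)$. But the panel is valid on $\mathcal E$, so $\mathbb E\,w(K)=q+O(1)$. This proves (4).

**Individual probabilities are right.** Now suppose $n\ge Ck$ and $|\mu-\mu^\circ|\le\eta/2$. Agent $i$ occupies each position with probability $1/n$. Given that she does, the other used positions are a uniform sample from the pool without her. Her menu therefore has the same distribution as that position's menu in a run on $[n]\setminus\{i\}$.

Thus $\pi_i=\frac1n\mathbb E^{-i}[S_{\tau_i}]$, where $\mathbb E^{-i}$ refers to that run. Deleting $i$ moves $\mu$ by $O(1/n)$, so (4) applies to the smaller pool and gives
$$\pi_i=\frac kn\,\rho(\mu)_{\tau_i}+O(1/n).\tag{6}$$
The entries of $\rho(\mu)$ are at least $\beta$. So the *Goldilocks* value is at most $G(\rho(\mu))+O(1/k)$, which is at most $\mathrm{OPT}+\varepsilon$ for $k\ge k_0$. ∎

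### 4.1 Large Pools and Coalitions

If strategyproofness is needed only in expectation, the errors can be made to shrink with the pool rather than the panel.

**Theorem 3 (Upper Bound).** *There are a constant $k_0'$ and a strategyproof algorithm* CrossDraft⁺ *such that the following holds on every $\delta$-good instance with $k\ge k'_0$ and $n\ge2Ck$. The algorithm fails with probability $e^{-\Omega(n)}$, its Goldilocks value is at most $\mathrm{OPT}+\varepsilon$, and for every coalition size $c\ge1$,*
$$\mathsf{manip}_{int},\ \mathsf{manip}_{ext}\in O(ck/n^2),\qquad\mathsf{manip}_{comp}\in O(ck/n),\qquad\textsf{manip-fairness}\in\Omega(k/n).$$

*Proof.* Let $M=\lfloor n/(Ck)\rfloor\ge2$. Run CrossDraft with quotas $Mq$ to obtain a set $K^+$ of $Mk=\Theta(n)$ agents. We will keep $k$ of them, each with probability exactly $1/M$. Any such thinning preserves strategyproofness.

**Thinning can preserve the quotas.** For each $T_0\subseteq T$ whose vectors generate $\Lambda$, fix a homomorphism $P:\Lambda\to\mathbb Z^{T_0}$ with $\sum_\tau(Pe)_\tau w_\tau=e$. It exists because $\Lambda$ has a basis, and it extends linearly to $L$. Let $b_0$ exceed by one the largest absolute entry of $Pe$, over all these maps and all $e\in\Lambda$ with $|e|\le|T|\sqrt{|F|}$.

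Let $Mx_\tau$ be the number of reports of $\tau$ in $K^+$, and let $T_0=\{\tau:x_\tau\ge b_0\}$. If $K^+$ misses the quotas $Mq$, or the vectors of $T_0$ do not generate $\Lambda$, keep a uniform $k$-subset.

Otherwise, round each $x_\tau$ without bias to an adjacent integer $X_\tau$, and set
$$X'=X+P\Big(q-\sum_\tau X_\tau w_\tau\Big).$$
Then $X'$ is integral, $\sum_\tau X'_\tau w_\tau=q$, and $\mathbb EX'=x$. For $\tau\in T_0$ we have $0\le X'_\tau\le2x_\tau\le Mx_\tau$. For other types, $0\le X'_\tau\le\lceil x_\tau\rceil\le Mx_\tau$. So we can keep $X'_\tau$ uniformly chosen agents of each type. The result is valid, and each agent is kept with probability $1/M$.

**Failure is rare.** Suppose the reported distribution $\tilde\mu$ is within $\eta/2$ of $\mu$, and let $\mu_\tau\ge\delta$. Each of the first $\lfloor Mk/2\rfloor$ positions of queue 1 seats an agent of type $\tau$ with conditional probability at least $\delta\beta/(2\lambda)$. By Azuma–Hoeffding, $x_\tau\ge\delta\beta k/(8\lambda)$ except with probability $e^{-\Omega(n)}$. This is at least $b_0$ when $k\ge k_0'$. Together with (3), the failure probability is $e^{-\Omega(n)}$.

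**Coalitions gain little.** For such reports $\tilde\tau_i$, equation (6) and the smoothness of $\rho$ give
$$\tilde\pi_i=\frac kn\Big(\rho(\mu)_{\tilde\tau_i}+O(|\tilde\mu-\mu|+1/n)\Big).\tag{7}$$
Truthful reports give the *Goldilocks* bound.

If $c\le\eta n/4$ agents misreport, then $|\tilde\mu-\mu|\le\sqrt2\,c/n\le\eta/2$. Since $\rho(\mu)$ is monotone, (7) gives the bounds on $\mathsf{manip}_{int}$ and $\mathsf{manip}_{ext}$. A group's true seats are at most its reported seats plus the coalition's seats. Hence $\mathsf{manip}_{comp}\le O(ck/n)+ke^{-\Omega(n)}=O(ck/n)$.

Finally, all probabilities are $\Theta(k/n)$ on every input, by Theorem 2(a). This gives the fairness bound, and it gives the other three bounds when $c>\eta n/4$. ∎

Together, Theorems 1 and 3 answer Question 1 away from the boundary of the cone.

**Corollary 1.** *Let types be drawn independently from $\mu$, and suppose the vectors of its support generate $\Lambda$. If $\theta\notin A_\mu\mathcal C$, every equilibrium of every mechanism fails with probability bounded away from zero. If $\theta$ is interior to $A_\mu\mathcal C$ and both $k$ and $n/k$ are large enough, a strategyproof algorithm fails with probability $e^{-\Omega(n)}$.*

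*Proof.* The first claim is Theorem 1(a). In the second case, $(\mu,\theta)$ is $2\delta$-good for some $\delta$. By Hoeffding's inequality and Observation 1, the realized pool is $\delta$-good except with probability $e^{-\Omega(n)}$. Apply Theorem 3. ∎

The results also apply when nothing is checkable, provided most volunteers are honest.

**Corollary 2.** *In the flag model, suppose the honest agents alone would form a $2\delta$-good instance if lying were impossible. If manipulators make up at most a small enough constant fraction of the pool, then the instance is $\delta$-good, whatever their features. Theorems 2 and 3 then apply.*

*Proof.* Assign the value $1/(2\delta)$ to all manipulator types. This extends each vector in the definition of $2\delta$-safety to a monotone one. Now apply Observation 1. ∎

Manipulators can then do no better than to raise the flag and report their true features. They receive the highest probability, as the proof of Theorem 1 shows they must, but they take no seats from other groups.

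Safety itself can tolerate many manipulators. In Example 1, suppose a fraction $s$ of each group will lie. The best monotone choice for group 1 gives the honest majority nothing and everyone else equal probability. So the quota is safe exactly when $\frac34s\le\frac14$, that is, when $s\le1/3$.

### 4.2 On the Optimality of CrossDraft

We next show that both rates in Theorem 3 are optimal, and that its lattice condition cannot be dropped.

**Theorem 4 (Lower Bound).** *There is an absolute constant $\delta>0$ such that each of the following holds in some fixed type space with public labels, whenever $4\mid k$, $140\mid n$, and $n\ge2k$.*

*(a) Every strategyproof algorithm fails with probability at least $13^{-n}$ on some $\delta$-good instance.*

*(b) Let $2\le c\le n/10$. An algorithm that fails with probability at most $1/100$ on all $\delta$-good instances has $\mathsf{manip}_{int}\ge(c-1)k/n^2$ on one of them.*

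*(c) Every strategyproof algorithm fails with probability at least $k/n$ on some $\delta$-safe instance that has a valid panel.*

*Proof.* In each construction the features are binary, all quotas are $k/2$, and the labels are equally common. Such an instance is $\delta$-safe for a constant $\delta$ if the convex hull of the label means contains a ball of constant radius about the center of the cube. With public labels, strategyproofness means that $\pi_i$ does not depend on $i$'s reported features.

**(a)** Take three features and 28 labels, one for each pair of distinct points of $\{0,1\}^3$. Consider the $2^n$ pools in which every agent has one of the two points of her label.

All these pools are $\delta$-good. Given a unit direction, take a vertex farthest along it and flip the coordinate whose coefficient is smallest in absolute value. Both ends of this edge lie at least $1/(2\sqrt3)$ beyond the center in that direction, and hence so does the mean of its label. This gives the required ball. Moreover, every label has a point held by at least $n/56$ of its agents. These points include at least seven vertices, so they contain an edge in each direction and generate $\Lambda$.

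Let $g(u)=u_1+2u_2+4u_3$. For an agent with label $\{u,u'\}$, set $\omega_i(u)=g(u')/(g(u')-g(u))$, and symmetrically for $u'$. Then
$$\sum_u\omega_i(u)=1,\qquad\sum_u\omega_i(u)g(u)=0,\qquad\sum_u|\omega_i(u)|\le13 .$$
Give the pool $(u^1,\dots,u^n)$ the signed weight $\prod_i\omega_i(u^i)$. Because $\pi_i$ does not depend on $u^i$, the weighted sum of $\sum_i\pi_ig(u^i)$ over all pools is zero.

The sum of $g$ is $7k/2$ on a valid panel and lies in $[0,7k]$ on any panel. If every pool has failure probability at most $\phi$, then $|\sum_i\pi_ig(u^i)-7k/2|\le7k\phi/2$ on each. Taking the weighted sum gives $1\le13^n\phi$.

**(b)** Take one feature and two labels. Everyone with the second label has value 0. Every pool in which between $0.3n$ and $0.5n$ agents have value 1 is then $\delta$-good.

Start with value 1 for the whole first label, and choose a uniform agent $i$ from it. Switch the other agents of that label to 0 in random order, using $J=\lfloor n/(5(c-1))\rfloor$ batches of size $c-1$. Between $0.3n$ and $0.4n$ agents keep value 1, and $i$ is uniform among them.

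In every pool along the way, agents with value 1 hold between $0.49k$ and $0.51k$ seats in expectation. So $i$'s expected probability starts at no more than $1.02k/n$ and ends at no less than $1.22k/n$. In some realization, some batch raises it by at least $0.2k/(nJ)\ge(c-1)k/n^2$. That batch and $i$ form the coalition.

**(c)** Take three features and four labels, whose agents have vectors $000$, $011$, $101$, and $110$ respectively. Some agent has $\pi_i\ge k/n$. Change her vector to $111$, which leaves her probability unchanged. The new pool is $\delta$-safe, and taking $k/4$ other agents from each label gives a valid panel. However, a valid panel has an even number $3k/2$ of ones, and she is the only agent with an odd number. So the algorithm fails whenever it selects her. ∎

### 4.3 Comparison to Existing Algorithms

For constant $k$, exact quotas, and pools in which every original feature vector remains common, Baharav and Flanigan prove the bounds in the first row below. The second row is Theorem 3 for constant $k\ge k_0'$.

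| | Gain of one agent | $\mathsf{manip}_{int}$ | $\mathsf{manip}_{comp}$ | manip-fairness |
|---|---|---|---|---|
| *Goldilocks* | $O(1/n)$ | $O(\sqrt c/n)$ | $O(c^{3/2}/n)$ | $\Omega(1/(n\sqrt c))$ |
| CrossDraft⁺ | $0$ | $O(c/n^2)$ | $O(c/n)$ | $\Omega(1/n)$ |

The hypotheses differ, since the second row uses limits on lying and needs a $\delta$-good instance. It does not contradict their trade-off between fairness and manipulation. Their hard pools do not span $L$, so they are never $\delta$-safe.

Earlier algorithms also always meet the quotas on reported features. To match this, replace a failed panel by any valid one when one exists. Each probability then moves by at most the failure probability. On $\delta$-good instances, a single agent's gain becomes at most $e^{-\Omega(n)}$.

## 5 CrossDraft: Strategyproofness, Fairness, and *Transparency*

Rounding a distribution to a uniform lottery can create new incentives, because the rounding depends on the reports. Universal strategyproofness avoids this. Draw $m$ independent seeds, each fixing all random choices of CrossDraft, and list the $m$ resulting panels.

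**Theorem 5 (Upper Bound).** *Let $k\ge k_0$ and $n\ge Ck$. For every choice of seeds, this $m$-uniform lottery is strategyproof. On a fixed $\delta$-good instance, with probability at least*
$$1-me^{-\Omega(k)}-2ne^{-\Omega(mk/n)}$$
*over the seeds, all listed panels are valid and every agent's probability is within a factor $1\pm\varepsilon$ of her probability under* CrossDraft.

*Proof.* By Theorem 2(a), a lie cannot add the liar to any listed panel. Validity follows from Theorem 2(b) and a union bound. The number of panels containing $i$ is binomial with mean $m\pi_i\in\Omega(mk/n)$. A Chernoff bound and a union bound over agents finish the proof. ∎

Thus $m\in O((n/k)\log n)$ panels suffice with probability $1-1/n$, provided $k$ is at least a large constant times $\log n$.

## 6 Discussion

An organizer can test whether quotas are safe with one linear program, given an estimate of the pool's true type distribution. If they are unsafe, no redesign of the lottery will enforce them against self-interested volunteers. Safety can be improved by recording more checkable information, even information that carries no quota.

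Our results have limits. We do not classify quotas on the boundary of the cone, or pools that violate the lattice condition. The constants may grow very quickly with the number of types, and we have run no experiments, so we make no claim about assemblies of present-day size. Truthfulness is only weakly dominant among types that can imitate each other, although any positive cost of lying makes it strict. The flag model also assumes that honest volunteers stay honest when a lie is visibly rewarded.

The main open question is quantitative: can exact quotas and universal strategyproofness be combined when $k$ is only polynomial in the number of features?
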